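\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\def\expe{\mathbb{E}}
\def\prob{\mathsf{P}}
\def\reg{\mathsf{R}}
\def\A{\mathcal{A}}
\def\pmax{p_{\max}}
\def\pmin{p_{\min}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{Partner-Aware Bandit Teams:\\
A Corrected Regret Bound with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A member of a team can test an idea only while its partner is willing to
try it too. We revisit the logarithmic regret theorem of B{\i}y{\i}k et
al.\ for Partner-Aware UCB, in which a leader and a follower learn a joint
action from private, partially observed rewards. The theorem is false as
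printed, for two reasons. One of its denominators contains the wrong
agent's observability. Moreover, when both agents use the same exploration
constant, as in the original proof, the regret on a fixed instance can be
at least $T^{1-\varepsilon}$. We correct the denominator and give the
follower the larger exploration constant. We then prove the bound, with its
original numerical constants, for every horizon, reward matrix and pair of
observabilities. The proof is short: one inequality between the agents'
indices reduces the team problem to a standard single-agent count.
\end{abstract}

\section{Introduction}
People who learn a task together do not always lose interest in the same
options at the same time. For example, one cook may still believe in a
recipe that the other has given up on. If neither can prepare it alone, the
first cook keeps proposing it and never finds out that it is poor.

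\citet{biyik} model such teams as decentralized Multi-Armed Bandits (MAB)
with coupled rewards. In their Partner-Aware Upper Confidence Bound (UCB)
algorithm, a leader picks a row of a reward matrix, while a follower
predicts that row and picks a column. Their Theorem~1 states an explicit
logarithmic regret bound. Its proof treats the two agents in turn, using two
families of good events, a sample threshold for every cell, and three
arguments by contradiction.

Our goal is a simpler proof. We cannot prove the statement exactly as
printed, because it is false; in particular, the algorithm can get stuck
just as the cooks do. The same idea repairs the theorem and shortens its
proof: \emph{make the follower at least as optimistic as the leader about
every team action.} Any cell that attracts the leader then also looks good
to the follower, and all mistakes can be counted from the follower's indices
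alone.

The contributions of this paper are:
\begin{itemize}
\item We prove the bound of \citet{biyik} with two changes: $\pmin$ replaces
$\pmax$ in its second sum, and the exploration constants, which their
statement leaves unspecified, are set to $1/2$ and $9/2$
(Theorem~\ref{thm:main}). The only outside result we use is Hoeffding's
inequality.
\item We show that the printed bound fails for every choice of exploration
constants (Proposition~\ref{prop:blind}).
\item We show that equal exploration constants do not guarantee logarithmic
regret, so correcting the denominator is not enough
(Proposition~\ref{prop:deadlock}).
\end{itemize}

\section{Related Work}
\noindent\textbf{Cooperative Bandits with Private Rewards.}
The model and the algorithm are those of \citet{biyik}. We know of no other
proof or correction of their theorem. \citet{chang21} study joint-action
bandits under several kinds of information asymmetry. \citet{chang23} obtain
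logarithmic regret with observed actions and private rewards through a
different algorithm, in which agents signal by leaving an agreed schedule.

\head{Leader--Follower Learning.}
The idea of coordinating two optimistic learners through unequal bonuses
appears in \citet{kao}. There, the leader cannot see the follower's action,
and the \emph{leader} receives the larger bonus. \citet{yu} show that two
UCB learners can suffer linear regret in general-sum Stackelberg games, and
they also enlarge the leader's bonus. In our setting the leader keeps an
index for every cell but depends on the follower to sample it, so we order
the bonuses the other way.

\head{Single-Agent UCB.}
Counting the plays at which an index exceeds a fixed level is standard in
the analysis of UCB \citep{auer,ls}. We borrow the reward-stack model from
\citet[Section~4.6]{ls}, and our estimate~\eqref{eq:count} is the
calculation behind their Lemma~8.2, which we carry out in full.

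\section{Problem Setting}
At each time step $t$, the leader chooses a row in a finite set $\A_L$ and
the follower simultaneously chooses a column in a finite set $\A_F$. Both
then see the resulting cell $a_t\in\A:=\A_L\times\A_F$. A play of cell $a$
produces a Bernoulli reward with unknown mean $\mu_a$. Independently of its
value, the leader observes this reward with probability $\pmax$ and the
follower with probability $\pmin$, where $0<\pmin\le\pmax\le1$. An agent
that misses the reward records $0$. The recorded rewards $r^{(L)}$ and
$r^{(F)}$ thus have means $\pmax\mu_a$ and $\pmin\mu_a$.

Different plays use independent randomness. We may therefore draw in
advance, for each cell, an infinite i.i.d.\ sequence of rewards and
observation outcomes, and reveal its $n$th entry at the $n$th play of that
cell.

Let $a_*=(i_*,j^*(i_*))$ be the best cell, where $j^*(i)$ denotes a best
column of row $i$. Define
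\[
\Delta_a:=\mu_{a_*}-\mu_a,\qquad
\tilde\Delta_{(i,j)}:=\mu_{(i,j^*(i))}-\mu_{(i,j)},\qquad
\Delta_{\max}:=\max_a\Delta_a .
\]
We assume $a_*$ is unique, since otherwise the bounds below have a zero
denominator and are vacuous. The team reward is the average of the two
recorded rewards, so the regret is
\begin{equation}\label{eq:regret}
\reg(T)=\frac{\pmax+\pmin}{2}\;\expe\sum_{t=1}^T\Delta_{a_t}.
\end{equation}

\section{Partner-Aware Bandit Learning}
We recall the algorithm with the parameters of the original theorem, namely
$\delta=1/T^2$, $L=2$ and $W=1$. Let $n_a(t)$ count the plays of $a$ up to
time $t$, and let $\hat\mu^{(x)}_a(t)$ be the average reward that agent
$x\in\{L,F\}$ recorded on them. The agent's \emph{index} of $a$ is
\[
f^{(x)}_a(t):=\hat\mu^{(x)}_a(t-1)
 +\sqrt{\frac{2c^{(x)}\log T}{n_a(t-1)}},
\]
or $\infty$ if $n_a(t-1)=0$. Here $c^{(x)}>0$ is its exploration constant.
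Ties below are broken arbitrarily.

\head{Partner-Aware UCB: Leader.}
At each odd $t$, the leader finds a cell maximizing $f^{(L)}_a(t)$ and plays
its row at steps $t$ and $t+1$. We call these two steps a \emph{block}.

\head{Partner-Aware UCB: Follower.}
At each $t$, the follower predicts the row played at step $t-1$, or a random
row if $t=1$. It plays a column maximizing $f^{(F)}_a(t)$ within the
predicted row.

\smallskip
To compare the original statement with ours, define
\[
U_T(\rho):=(\pmax+\pmin)\Delta_{\max}\Bigg[
\sum_{i\ne i_*}\frac{16\log T}{\pmax^2\Delta^2_{(i,j^*(i))}}
+\sum_{i\in\A_L}\sum_{j\ne j^*(i)}
 \frac{16\log T}{\rho^2\tilde\Delta^2_{(i,j)}}
+\frac{3|\A|}{2}\Bigg].
\]
Theorem~1 of \citet{biyik} asserts that $\reg(T)\le U_T(\pmax)$. It does not
specify the exploration constants, and its proof uses $c^{(L)}=c^{(F)}=2$.

\begin{theorem}\label{thm:main}
Let $c^{(L)}=1/2$ and $c^{(F)}=9/2$, and put
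$g_{(i,j)}:=\pmax\Delta_{(i,j^*(i))}+\pmin\tilde\Delta_{(i,j)}$. For every
horizon $T$,
\[
\reg(T)\le(\pmax+\pmin)\Delta_{\max}
\Bigg[\sum_{a\ne a_*}\frac{16\log T}{g_a^2}+\frac{3|\A|}{2}\Bigg]
\le U_T(\pmin).
\]
\end{theorem}

With these constants the follower's bonus is three times the leader's. This
is enough for the follower to overestimate every cell by at least as much as
the leader does. The leader enters a suboptimal row only when it
substantially overestimates some cell there. The follower then does so too,
and within two steps the team plays a cell that the follower substantially
overestimates. As in single-agent UCB, we expect only $O(\log T)$ such
plays, and each accounts for at most three mistakes.
Appendix~\ref{app:main} gives the proof.

\section{Counterexamples}
We now show why the original statement has to change. Both propositions are
proved in Appendix~\ref{app:counter}, and neither is used in the proof of
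Theorem~\ref{thm:main}.

\head{Effect of the Follower's Observability.}
The quantity $U_T(\pmax)$ stays bounded as $\pmin\to0$, although a follower
that sees no rewards cannot find the best column.

\begin{proposition}\label{prop:blind}
Suppose $|\A_F|\ge2$, $\pmax=1$ and $\pmin=1/(2T)$. For any exploration
constants,
\[
\reg(T)\ge\frac{T-3}{16}\,\min_{a\ne a_*}\Delta_a .
\]
\end{proposition}

For example, take $T=10^6$ and the means
$\left(\begin{smallmatrix}0.8&0.4\\0.2&0.6\end{smallmatrix}\right)$ from the
simulations of \citet{biyik}. Then $\reg(T)>12{,}000$, whereas
$U_T(\pmax)<5{,}000$. This error appears to be a misprint, since the
corresponding thresholds in the original proof contain $\pmin$.

\head{Effect of Equal Exploration Constants.}
The second problem affects the logarithmic rate itself.

\begin{proposition}\label{prop:deadlock}
For all $c,\varepsilon>0$ there is a $2\times2$ instance with distinct
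means, whose means and observabilities do not depend on $T$, such that
$c^{(L)}=c^{(F)}=c$ gives $\reg(T)\ge T^{1-\varepsilon}$ for all
sufficiently large $T$.
\end{proposition}

In this instance the follower abandons a cell while the leader's index of it
is still above $1$. The index stops changing, and the leader keeps returning
to that row. The original proof excludes this behavior in its Lemma~2, by
taking a time at which every cell of a suboptimal row has reached its sample
threshold. Such a time need not exist, because its Lemma~1 bounds the number
of plays only from above.

\section{Conclusion}
\noindent\textbf{Summary.}
The regret theorem for Partner-Aware UCB holds, with its original numerical
constants, once one denominator is corrected and the follower explores
suitably more than the leader. Comparing the two agents' indices directly
removes the need to analyze their exploration separately.

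\head{Limitations and Future Work.}
Like the original theorem, ours covers only $L=2$ and $W=1$.
Proposition~\ref{prop:deadlock} is asymptotic and uses nearly equal
observabilities, so it does not contradict the experiments of \citet{biyik}.
Indeed, Appendix~\ref{app:constants} shows that $c^{(L)}=c^{(F)}=2$ does give
logarithmic regret when $\pmax\ge3\pmin$. We have not determined the exact
range of parameters for which the regret is logarithmic.

\begin{thebibliography}{9}
\bibitem[Auer et~al.(2002)]{auer}
Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time analysis of
the multiarmed bandit problem. \emph{Machine Learning} 47: 235--256.

\bibitem[B{\i}y{\i}k et~al.(2022)]{biyik}
B{\i}y{\i}k, E.; Lalitha, A.; Saha, R.; Goldsmith, A.; and Sadigh, D. 2022.
Partner-aware algorithms in decentralized cooperative bandit teams. In
\emph{AAAI}. arXiv:2110.00751. Theorem and lemma numbers refer to the arXiv
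version.

\bibitem[Chang et~al.(2021)]{chang21}
Chang, W.; Jafarnia-Jahromi, M.; and Jain, R. 2021. Online learning for
cooperative multi-player multi-armed bandits. arXiv:2109.03818.

\bibitem[Chang and Lu(2023)]{chang23}
Chang, W.; and Lu, Y. 2023. Optimal cooperative multiplayer learning bandits
with noisy rewards and no communication. arXiv:2311.06210.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. 1963. Probability inequalities for sums of bounded random
variables. \emph{Journal of the American Statistical Association} 58: 13--30.

\bibitem[Kao et~al.(2022)]{kao}
Kao, H.; Wei, C.-Y.; and Subramanian, V. 2022. Decentralized cooperative
reinforcement learning with hierarchical information structure. In
\emph{ALT}. arXiv:2111.00781.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls}
Lattimore, T.; and Szepesv\'ari, C. 2020. \emph{Bandit Algorithms}.
Cambridge University Press.

\bibitem[Yu and Chen(2024)]{yu}
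Yu, Y.; and Chen, H. 2024. Decentralized online learning in general-sum
Stackelberg games. In \emph{UAI}. arXiv:2405.03158.
\end{thebibliography}

\appendix
\section*{Appendix}
Appendix~\ref{app:main} proves Theorem~\ref{thm:main},
Appendix~\ref{app:constants} treats other exploration constants, and
Appendix~\ref{app:counter} proves the two propositions. Throughout,
$p:=\pmax$, $q:=\pmin$, $\ell:=\log T$ and $K:=|\A|$. A \emph{mistake} is a
step $t\le T$ with $a_t\ne a_*$, and $N$ is the number of mistakes.

We use the following inequality of \citet{hoeffding}. The average of $n$
i.i.d.\ variables with values in an interval of length $w$ exceeds its mean
by at least $x\ge0$ with probability at most $e^{-2nx^2/w^2}$. The same
bound holds for deviations below the mean.

\section{Proof of Main Theorem}\label{app:main}
The case $T=1$ is trivial, so let $T\ge2$. If $T$ is odd, we let the team
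play one extra step to complete its last block.

\begin{fact}\label{fact:block}
Let $b$ be any cell in the row of the block $\{t,t+1\}$. Then
$f^{(F)}_{a_s}(s)\ge f^{(F)}_b(t)$ for some $s\in\{t,t+1\}$.
\end{fact}
\begin{proof}
If $a_t=b$, take $s=t$. Otherwise the index of $b$ is unchanged at step
$t+1$, when the follower maximizes over the correct row.
\end{proof}

Let $e^{(L)}_a(n)$ be the leader's index of $a$ after $n$ plays of $a$, minus
$p\mu_a$. Let $e^{(F)}_a(n)$ be the follower's, minus $q\mu_a$. Both are
infinite for $n=0$. Our good event is
\[
G:=\Big\{e^{(L)}_{a_*}(n)\ge0\ \text{ and }\ e^{(F)}_a(n)\ge e^{(L)}_a(n)
\quad\text{for all }a\in\A,\ 1\le n\le T\Big\}.
\]
The two bonuses are $\sqrt{\ell/n}$ and $3\sqrt{\ell/n}$. So the first
inequality fails only if an average of $n$ copies of $r^{(L)}\in[0,1]$ is
more than $\sqrt{\ell/n}$ below its mean. The second fails only if an average
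of $n$ copies of $r^{(L)}-r^{(F)}\in[-1,1]$ is more than $2\sqrt{\ell/n}$
above its mean. Each of these has probability at most $T^{-2}$, and hence
\begin{equation}\label{eq:good}
T\,\prob(G^c)\le K+1 .
\end{equation}

Give row $i$ the level $\theta_i:=q\mu_{(i,j^*(i))}+p\Delta_{(i,j^*(i))}$,
so that $\theta_i=q\mu_a+g_a$ for every cell $a$ of the row. Call step $t$
\emph{exploratory} if $a_t\ne a_*$ and $f^{(F)}_{a_t}(t)$ is at least the
level of the row of $a_t$. Let $X$ be the number of exploratory steps.

\begin{lemma}\label{lem:charge}
On $G$, we have $N\le3X$. If $K\le3$, then $N\le2X$ on $G$.
\end{lemma}
\begin{proof}
Suppose that at an odd step $t\le T$ the leader's maximizer $b$ lies in a row
$i\ne i_*$, and let $n=n_b(t-1)$. On $G$ we have
$f^{(L)}_b(t)\ge f^{(L)}_{a_*}(t)\ge p\mu_{a_*}$, so
$e^{(F)}_b(n)\ge e^{(L)}_b(n)\ge p\Delta_b$. Therefore
\begin{equation}\label{eq:key}
f^{(F)}_b(t)\ \ge\ q\mu_b+p\Delta_b\ =\ \theta_i+(p-q)\tilde\Delta_b
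\ \ge\ \theta_i .
\end{equation}
By Fact~\ref{fact:block}, every block in a suboptimal row thus contains an
exploratory step.

Now consider a mistake $t$ in row $i_*$. If $t=1$, it is exploratory because
all indices are infinite. If step $t-1$ is also in row $i_*$, it is
exploratory because
$f^{(F)}_{a_t}(t)\ge f^{(F)}_{a_*}(t)\ge q\mu_{a_*}=\theta_{i_*}$ on $G$. In
the remaining case, $t$ directly follows a block in a suboptimal row.

So every mistake lies in, or directly follows, a block with an exploratory
step. This gives $N\le3X$. The remaining case above needs two rows and two
columns, so $N\le2X$ when $K\le3$.
\end{proof}

The $(n+1)$st play of a cell $a\ne a_*$ is exploratory exactly when
$e^{(F)}_a(n)\ge g_a$. Write $y_+:=\max\{y,0\}$. By Hoeffding's inequality,
comparison of a nonincreasing sum with its integral, and the substitution
$u=g_a\sqrt x-3\sqrt\ell$, the expected number of such plays is at most
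\begin{align}
1+\sum_{n\ge1}\prob\big(e^{(F)}_a(n)\ge g_a\big)
&\le1+\int_0^\infty e^{-2(g_a\sqrt x-3\sqrt\ell)_+^2}\,dx\notag\\
&=1+\frac{9\ell}{g_a^2}
 +\frac{2}{g_a^2}\int_0^\infty(u+3\sqrt\ell)\,e^{-2u^2}du
=1+\frac{9\ell+3\sqrt{\pi\ell/2}+\frac12}{g_a^2}.\label{eq:count}
\end{align}
Let $H:=\sum_{a\ne a_*}g_a^{-2}$. Since $g_a\le\Delta_a\le1$, we have
$H\ge K-1$. Combining Lemma~\ref{lem:charge}, \eqref{eq:good} and
\eqref{eq:count},
\begin{equation}\label{eq:total}
\expe N\le3\,\expe X+K+1\le3K+\big(27\ell+11.3\sqrt\ell+2.5\big)H .
\end{equation}
This is already logarithmic in $T$. To obtain the stated constants, we check
that $\expe N\le3K+32\ell H$.
\begin{itemize}
\item If $\ell\ge6.25$, this follows from \eqref{eq:total}, because
$11.3\sqrt\ell+2.5\le5\ell$.
\item If $\ell<6.25$ and $K\ge4$, then $N\le T\le83\ell\le32\ell H$.
\item If $K\le3$, then
$\expe N\le2\,\expe X+K+1\le3K+(18\ell+7.6\sqrt\ell+1)H$, which suffices
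because $\ell\ge\log2$.
\end{itemize}
By \eqref{eq:regret}, $\reg(T)\le\frac12(p+q)\Delta_{\max}\expe N$, which
proves the first inequality of the theorem. The second holds because
$g_{(i,j^*(i))}=p\Delta_{(i,j^*(i))}$ and
$g_{(i,j)}\ge q\tilde\Delta_{(i,j)}$. \qed

\section{Effect of Parameters $c^{(L)}$ and $c^{(F)}$}\label{app:constants}
In general the bonuses are $\alpha\sqrt{\ell/n}$ and $\beta\sqrt{\ell/n}$,
where $\alpha:=\sqrt{2c^{(L)}}$ and $\beta:=\sqrt{2c^{(F)}}$. Suppose that
\[
\alpha\ge1\qquad\text{and}\qquad
\kappa:=\frac{\beta-1}{\alpha+1}\ge\frac qp .
\]
The proof above then applies with three substitutions. First, in $G$ we
require $e^{(F)}_a(n)\ge\kappa e^{(L)}_a(n)$. The variable
$\kappa r^{(L)}-r^{(F)}$ lies in an interval of length
$1+\kappa=\beta-\kappa\alpha$, so \eqref{eq:good} still holds. Second, we
replace $p$ by $\kappa p$ in $\theta_i$, in $g_a$ and in \eqref{eq:key}.
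Lemma~\ref{lem:charge} remains true because $\kappa p\ge q$. Third, we
replace $3\sqrt\ell$ by $\beta\sqrt\ell$ in \eqref{eq:count}. With the new
$g_a$, this gives
\[
\expe N\le4K+3\sum_{a\ne a_*}
\frac{\beta^2\ell+\beta\sqrt{\pi\ell/2}+\frac12}{g_a^2}=O(\log T).
\]
For $c^{(L)}=c^{(F)}=2$ we have $\kappa=1/3$, so the condition is
$p\ge3q$.

\section{Proofs of the Counterexamples}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
With probability $(1-q)^T\ge1/2$, the follower misses all $T$ rewards. On
this event, at each even step it picks a least-played cell of the current
row. Fix a cell $a\ne a_*$ in row $i_*$. Whenever $a_*$ is played at an even
step $t\le T$, we have $n_{a_*}(t-1)\le n_a(t-1)\le N$, so this happens at
most $N+1$ times. All other even steps are mistakes. Hence
$\lfloor T/2\rfloor\le2N+1$ and $N\ge(T-3)/4$. The claim follows from
\eqref{eq:regret}.
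\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deadlock}]
Fix an integer $k\ge8$ with $2c(34+21\log k)/k<\varepsilon$, and let
$\eta:=k^{-7}$. The instance is
\[
p=1,\qquad q=1-\eta,\qquad
\begin{pmatrix}\mu_{11}&\mu_{12}\\ \mu_{21}&\mu_{22}\end{pmatrix}
=\begin{pmatrix}1&0\\ 1-\eta&1-1/k\end{pmatrix}.
\]
Both agents have the bonus $\sqrt{h/n}$, where $h:=2c\log T$. Put
$M:=\lceil17k^6h\rceil$ and $m:=\lceil3h/k\rceil$. Throughout, $T$ is large
in terms of $c$, $\varepsilon$ and $k$.

\head{The Event.}
Let $S_n$ be the sum of the first $n$ true rewards of cell $22$. Let $E$ be
the intersection of the following three independent events:
\begin{itemize}
\item[$E_1$:] the follower observes the first $M$ rewards of cell $11$ and
misses the first $m$ rewards of cell $22$;
\item[$E_2$:] $|S_n-(1-1/k)n|\le h^{1/4}\sqrt n$ for all $1\le n\le k^2h$;
\item[$E_3$:] the follower's index of cell $21$ is at least $1-3\eta$ after
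any number of plays.
\end{itemize}
Hoeffding's inequality gives $\prob(E_2^c)\le2k^2he^{-2\sqrt h}\to0$. Since
$q\mu_{21}\ge1-2\eta$, it also gives
$\prob(E_3^c)\le\sum_{n\ge1}e^{-2h-2n\eta^2}\to0$. Finally,
$\prob(E_1)=(1-\eta)^M\eta^m\ge e^{-2\eta M}\eta^m$. Hence
\begin{equation}\label{eq:probE}
\log\prob(E)\ge-(34+21\log k)\,h/k-O(1).
\end{equation}
We show by induction on $t\le T$ that, on $E$,
\begin{equation}\label{eq:invariant}
n_{11}(t)\le M\qquad\text{and}\qquad n_{22}(t)\le(k^2-1)h .
\end{equation}
This suffices: it gives $N\ge T-M$ on $E$, so \eqref{eq:regret},
\eqref{eq:probE} and the choice of $k$ yield
$\reg(T)\ge\frac\eta2(T-M)\prob(E)\ge T^{1-\varepsilon}$.

\head{The Indices.}
Claim \eqref{eq:invariant} is trivial at $t=0$. Assume it at $t-1$. Then the
following statements hold at every step up to and including $t$, where counts
are taken just before the step.
\begin{itemize}
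\item[(a)] By $E_1$, the agents have the same indices on row $1$, namely
$f_{11}=1+\sqrt{h/n_{11}}$ and $f_{12}=\sqrt{h/n_{12}}$.

\item[(b)] By $E_2$ and the strict inequality
$(k^2-1)^{-1/2}>\frac1k+\frac1{2k^3}$,
\[
f^{(L)}_{22}\ge1-\frac1k+\frac{1-h^{-1/4}}{\sqrt{k^2-1}}>1+\frac1{2k^3}.
\]

\item[(c)] If $n:=n_{22}\ge(k^2-3)h$, then $f^{(F)}_{22}<f^{(F)}_{21}$.
Indeed, the follower has recorded a total of at most $S_n-S_m$ at cell $22$.
Using $E_2$, $\sqrt{hn}\le\frac12(kh+n/k)$ and $k\ge8$,
\[
n\big(f^{(F)}_{22}-1\big)
\le\sqrt{hn}-\frac nk-\Big(1-\frac1k\Big)m+2kh^{3/4}
\le\frac{3h}{2k}-\frac{21h}{8k}+2kh^{3/4}\le-\frac hk .
\]
As $n\le k^2h$, we get $f^{(F)}_{22}\le1-k^{-3}<1-3\eta$, and $E_3$ applies.
\end{itemize}

\head{Plays of Cell $11$.}
Consider a block in row $1$ that is completed by time $t$. By (b), the
leader's maximizer for this block has index above $1+1/(2k^3)$. By (a) and
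Fact~\ref{fact:block}, which holds for any exploration constants, the block
contains a play of a cell with index above $1+1/(2k^3)$. That cell had been
played fewer than $4k^6h$ times. So there are at most $2(4k^6h+1)$ such
blocks, and $n_{11}(t)\le16k^6h+5\le M$.

\head{Plays of Cell $22$.}
Call a step $s\le t$ \emph{late} if it plays cell $22$ and
$n_{22}(s-1)\ge(k^2-3)h$. By (c), the follower predicted row $1$ at a late
step $s$. Hence $s$ is odd, the block $\{s-2,s-1\}$ is in row $1$, and
$f_{12}(s)\ge f_{11}(s)>1$. In particular, $n_{12}(s-1)<h$.

Cell $12$ is played between any two late steps $s<s'$. If it were not, step
$s'-2>s$ would play cell $11$, which strictly lowers $f_{11}$. Then
\[
f_{12}(s'-1)=f_{12}(s)\ge f_{11}(s)>f_{11}(s'-1),
\]
so step $s'-1$ would play cell $12$, a contradiction. Thus $n_{12}(s-1)$
takes distinct values at the late steps, and there are at most $h+1$ of
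them. We conclude that
\[
n_{22}(t)\le\big((k^2-3)h+1\big)+(h+1)\le(k^2-1)h,
\]
which completes the induction.
\end{proof}

\end{document}
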